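# Two-Sample Testing via the Training Loss of Memorising Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Path-based two-sample tests compare denoisers fitted to two datasets. They rest on a property of the population denoisers, whose risk contrast is positive at every noise level unless the two distributions coincide. An exact minimiser of the training objective, however, memorises its dataset. We ask which risk contrasts still characterise the null for these memorising denoisers, at a fixed sample size.

The expected held-out contrast can be negative under every weighting of the path. The expected training-loss contrast is negative at some noise level for every pair of distinct densities. Yet its integral along the path characterises the null, for all sample sizes and dimensions, if and only if the weighting, relative to the Jeffreys weighting, is non-increasing in the signal-to-noise ratio. These are exactly the weightings for which the expected minimal training loss of a diffusion model is concave in the data distribution.

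The resulting permutation test needs no sample splitting. On every bounded support it matches the best test designed for that support, up to a dimension-free constant and an arbitrarily small change in separation. On the ball of radius $\sqrt d$ at signal-to-noise ratio $r$, it needs $(1+r)^{d/3+o(d)}$ observations, whereas learning the denoisers needs at least $(1+r)^{d/2-o(d)}$.

## 1 Introduction

Diffusion models and stochastic interpolants [3] learn a regression field along a path from data to noise. English et al. [1] turn this path into a two-sample test. They connect both populations to a Gaussian bottleneck, fit one denoiser to each, and compare the two denoising risks on held-out data. For the population denoisers, the expected contrast is non-negative at every noise level and vanishes only under the null. Any positive weighting of the levels therefore gives a valid measure of discrepancy, and the test is consistent once the denoisers are learned accurately.

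The training objective does not lead to the population denoiser. Its exact minimiser is the posterior mean under the empirical distribution, which reproduces the training set. This raises a question that is invisible at the population level: *if both denoisers minimise their training objective exactly, does any risk contrast still characterise the null?*

One would expect held-out data to be essential here, since training losses are the usual victim of overfitting. We find the opposite, and the choice of weighting becomes decisive. Our contributions are as follows.

**(i)** For every weighting and every sample size $n\ge2$, the expected held-out contrast can be negative (Section 3.1).

**(ii)** The expected training-loss contrast characterises the null for all $n\ge2$ and all dimensions exactly when the weighting is non-increasing. No single noise level can replace the path (Sections 3.2 and 3.3).

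**(iii)** These weightings give split-free permutation tests with an explicit power bound that assumes neither densities nor moments (Sections 3.4–3.6).

**(iv)** We determine the sample complexity of testing on every bounded support, and show that the training-loss test attains it without knowing the support. In high dimension, this can be exponentially smaller than the sample size needed to learn the denoisers (Section 4).

## 2 Preliminaries

### 2.1 The Gaussian-Bottleneck Path

At distance $s$ from the bottleneck, each half of the path in [1] maps an observation $x\in\mathbb R^d$ to $a_sx+\sigma_sz$, with $z\sim\mathcal N(0,\mathbb I_d)$. We divide by $\sigma_s$ and index the path by the signal-to-noise ratio $r=a_s^2/\sigma_s^2\in(0,\infty)$. The output $\sqrt r\,x+z$ has density $\varphi^r_x$, and we omit $r$ when it is fixed. A population $\rho_\ell$ has channel density $\zeta^\ell_r=\int\varphi_x^r\,\rho_\ell(dx)$.

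A *weighting* is a bounded, integrable, right-continuous function $w:(0,\infty)\to[0,\infty)$ that is not identically zero. The risk of a denoiser $f=(f_r)_{r>0}$ at an observation $\omega$ is
$$
\mathcal E_w(f,\omega)=\frac12\int_0^\infty w(r)\,\mathbb E_z\big|\omega-f_r(\sqrt r\,\omega+z)\big|^2\,dr .
$$
The Jeffreys weight of [1] equals $\frac12\,dr/ds$, so $w$ is the weight relative to Jeffreys. We write $w_r=\mathbf 1_{(0,r)}$ for the Jeffreys weighting from the bottleneck to level $r$, and abbreviate the subscript $w_r$ to $r$.

For a dataset $\mathcal D=(x_1,\dots,x_n)$, put $\Sigma_{\mathcal D}=\sum_i\varphi_{x_i}$. The training objective $\sum_i\mathcal E_w(f,x_i)$ is minimised, at every level separately, by the *memorising denoiser*
$$
\eta_r^{\mathcal D}(y)=\frac{\sum_ix_i\,\varphi_{x_i}(y)}{\Sigma_{\mathcal D}(y)} .
$$
We call the minimum $L_w(\mathcal D)$ the *training loss*. For exact minimisers, the velocity residual is a deterministic multiple of the denoiser residual. The velocity representation of [1] therefore only changes $w$.

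We use the I-MMSE identity [4]: if $\mathbb E|x|^2<\infty$, the mutual information $I(x;\sqrt r\,x+z)$ equals $\min_f\mathbb E\,\mathcal E_r(f,x)$. Applied to the empirical distribution, it gives
$$
L_r(\mathcal D)=\sum_{i=1}^n\int\varphi_{x_i}\log\frac{n\varphi_{x_i}}{\Sigma_{\mathcal D}}\,dy\ \in\ [0,n\log n]. \tag{1}
$$
In particular, $L_w\le\|w\|_\infty\, n\log n$, so expected training losses are always finite.

### 2.2 Two-Sample Testing

We observe independent datasets $\mathcal D_\ell=(x_\ell^{(i)})_{i\le n}$, $\ell\in\{0,1\}$, drawn i.i.d. from Borel probability measures $\rho_\ell$ on $\mathbb R^d$. The hypotheses are $\mathcal H_0:\rho_0=\rho_1$ and $\mathcal H_1:\rho_0\ne\rho_1$. We fix a level $\kappa>0$ and a type II error $\delta>0$ with $\kappa+\delta<1$. A bar denotes the average over the two populations, as in $\bar\rho=(\rho_0+\rho_1)/2$. Total variation, $\mathrm{TV}$, is half the $L^1$ distance.

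## 3 Testing with Memorising Denoisers

Throughout this section, $n\ge2$.

### 3.1 Held-Out Risks Can Have the Wrong Sign

Let $\omega_0\sim\rho_0$ and $\omega_1\sim\rho_1$ be held-out observations. With memorising denoisers, the statistic of [1] has mean
$$
D^{\mathrm{ho}}_w=\sum_{\ell\in\{0,1\}}\mathbb E\big[\mathcal E_w(\eta^{\mathcal D_{1-\ell}},\omega_\ell)-\mathcal E_w(\eta^{\mathcal D_\ell},\omega_\ell)\big].
$$
This is the expected cost of exchanging the two trained models.

**Proposition 1 (Held-out contrasts).** *For every weighting $w$ and every $n\ge2$, there are populations on $\mathbb R$ with $D_w^{\mathrm{ho}}<0$.*

*Proof.* We dilate a four-point example until denoising becomes nearest-neighbour search. For small $t>0$, let
$$
\rho_0=(1-11t)\delta_0+7t\,\delta_2+4t\,\delta_4,\qquad \rho_1=(1-10t)\delta_0+10t\,\delta_3,
$$
and multiply all points by $b$. At the input $\sqrt r\,b\omega+z$, the training point $bx$ has log-weight $-\frac12rb^2(x-\omega)^2+\sqrt r\,bz(x-\omega)$, up to a common constant. For $z\ne0$, a single location nearest to $\omega$ dominates as $b\to\infty$. With $g_\ell(\omega)=\mathbb E\operatorname{dist}(\omega,\mathcal D_\ell)^2$ computed before dilation, dominated convergence gives
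$$
b^{-2}D_w^{\mathrm{ho}}\to\tfrac12\|w\|_1\sum_\omega(\rho_0-\rho_1)(\{\omega\})\,\big(g_1(\omega)-g_0(\omega)\big).
$$

With probability $1-O(t^2)$, a dataset has at most one non-zero point, and then it contains $0$. Hence $g_\ell(0)=O(t^2)$. For $x,\omega\in\{2,3,4\}$ we have $|x-\omega|\le\omega$, so
$$
g_\ell(\omega)=\omega^2+n\int(x^2-2x\omega)\,\rho_\ell(dx)+O(t^2).
$$
Both populations have mean $30t$, and their second moments are $92t$ and $90t$. Thus $g_1-g_0=-2nt+O(t^2)$ on $\{2,3,4\}$, a set to which $\rho_0-\rho_1$ gives mass $t$. The sum equals $-2nt^2+O(t^3)$. Choose $t$ small and then $b$ large. ∎

The risks are continuous in the data, so the inequality survives replacing the atoms by narrow uniform densities.

### 3.2 Training Losses Characterise the Null

We now discard the held-out data and measure the training loss saved by fitting two models instead of one:
$$
T_w=L_w(\mathcal D_0\cup\mathcal D_1)-L_w(\mathcal D_0)-L_w(\mathcal D_1),
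$$
where the union keeps multiplicities. Writing $\Sigma_\ell=\Sigma_{\mathcal D_\ell}$, equation (1) gives
$$
T_r=\int J(\Sigma_0,\Sigma_1)\,dy,\qquad J(a,b)=a\log\frac{2a}{a+b}+b\log\frac{2b}{a+b}. \tag{2}
$$
Thus $T_r/(2n)\in[0,\log2]$ is the Jensen–Shannon divergence between $\Sigma_0/n$ and $\Sigma_1/n$. Two models fit at least as well as one at each level, so $r\mapsto T_r$ is non-decreasing, and $T_w=\int w(r)\,dT_r$.

Overfitting produces a saving even under $\mathcal H_0$. To remove it, swap $x_0^{(i)}$ and $x_1^{(i)}$ with probability $\frac12$, independently over $i$, and let $T'_w$ be the statistic after swapping. Each swapped dataset is an i.i.d. sample from $\bar\rho$, and the pooled data do not change. The *signal* is therefore
$$
S_w:=\mathbb E[T_w-T'_w]=2\Lambda_w(\bar\rho)-\Lambda_w(\rho_0)-\Lambda_w(\rho_1),\qquad \Lambda_w(\rho)=\mathbb E_{\mathcal D\sim\rho^{\otimes n}}L_w(\mathcal D). \tag{3}
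$$
It vanishes under $\mathcal H_0$. A minimal population risk is concave in $\rho$, being a minimum of linear functionals. That argument does not apply to $\Lambda_w$, where the minimum lies inside the expectation. The following formula replaces it.

**Lemma 2 (Signal formula).** *Fix $r>0$, and let $B_\ell(y,u)=\int e^{-u\varphi_x(y)}\rho_\ell(dx)$. Integrating over $y\in\mathbb R^d$ and $u>0$,*
$$
S_r=\iint\frac{B_0^n+B_1^n-2\bar B^n}{u^2}\,du\,dy\ \ge\ \frac{n(n-1)}4\iint\bar B^{\,n-2}\Big(\frac{B_0-B_1}{u}\Big)^2du\,dy. \tag{4}
$$
*In particular, $S_r>0$ under $\mathcal H_1$.*

*Proof.* We write $J$ as a mixture of exponentials, whose expectations factorise. For $a,b>0$,
$$
J(a,b)=\int_0^\infty\frac{e^{-ua}+e^{-ub}-2e^{-u(a+b)/2}}{u^2}\,du .
$$
Indeed, $f(a)+f(b)-2f(\frac{a+b}2)$ is the integral of $f''$ against a non-negative triangular kernel. It equals $J(a,b)$ for $f(t)=t\log t$, and $f''(t)=1/t=\int_0^\infty\partial_t^2(e^{-ut}/u^2)\,du$.

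Insert this into (2). The integrand is non-negative, so Tonelli's theorem applies to both $\mathbb ET_r$ and $\mathbb ET'_r$, which are finite. By independence, $\mathbb Ee^{-u\Sigma_\ell}$ equals $B_\ell^n$ before swapping and $\bar B^n$ afterwards. The third term is unchanged by swapping. Subtraction gives the equality in (4).

For the inequality, expand $(\bar B+e)^n+(\bar B-e)^n$ with $e=(B_0-B_1)/2$. The odd powers of $e$ cancel, and we drop the non-negative terms of order four and higher.

If $S_r=0$, then $B_0=B_1$ everywhere, by continuity. Differentiating at $u=0$ gives $\zeta_r^0=\zeta_r^1$. The Gaussian characteristic function has no zeros, so $\rho_0=\rho_1$. ∎

For $n=2$, the signal (4) is a squared maximum mean discrepancy. For larger $n$, the factor $\bar B^{n-2}$ discounts regions where the data are dense.

In [1], each noise level characterises the null by itself. Here the signal of a single level is $\partial_rS_r$, and the corresponding statement fails for every pair of distinct densities.

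**Proposition 3 (Single noise levels).** *If $\rho_0\ne\rho_1$ are atomless, then $\partial_rS_r$ is zero at some level and negative at another.*

*Proof.* We show that $S_r$ returns to zero at the data end of the path. The function $\partial_rL_r(\mathcal D)$ is continuous in $r$. It is at most $nd/(2r)$, as the denoiser $y/\sqrt r$ shows. Hence $S_r$ is continuously differentiable.

As $r\downarrow0$, $L_r(\mathcal D)\to0$. As $r\to\infty$, $L_r(\mathcal D)\to n\log n$ whenever the points of $\mathcal D$ are distinct, which holds almost surely under $\rho_0$, $\rho_1$ and $\bar\rho$. By (3) and bounded convergence, $S_r\to0$ at both ends. It is positive in between by Lemma 2, which proves both claims. ∎

### 3.3 Path Aggregation

Evidence gained at high noise is thus cancelled at low noise. The gain and the cancellation can be placed at any two prescribed levels.

**Lemma 4 (Prescribed transitions).** *Let $0<r_1<r_2$. There is a sequence of dimensions, sample sizes and populations along which*
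$$
\frac{T_w}{2n\log2}\to w(r_1),\qquad\frac{T'_w}{2n\log2}\to w(r_2)
$$
*in probability and in mean, for every weighting $w$ continuous at $r_1$ and $r_2$.*

*Proof.* We make the population of an observation identifiable from level $r_1$, and the observation itself from level $r_2$.

Two facts about orthonormal vectors $e_1,\dots,e_N$ are needed. Let $N\to\infty$ and $t^2/(2\log N)\to c>0$.

(a) If $c>1$, the largest of the $N$ coordinates of $te_i+z$ is the $i$th with probability tending to one. This follows from the Gaussian tail bound.

(b) If $c<1$, the mixture $N^{-1}\sum_i\mathcal N(te_i,\mathbb I)$ is within $o(1)$ of $\mathcal N(0,\mathbb I)$ in total variation. To see this, keep only the terms with $z_i\le t+\sqrt t$ in the likelihood ratio $N^{-1}\sum_ie^{tz_i-t^2/2}$. The truncated ratio has mean tending to one and variance at most $N^{-1}e^{t^2/2+t^{3/2}}\to0$. So the full ratio tends to one in $L^1$.

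Now let $m\to\infty$ through even integers, and set $n=m^2$. Take an orthonormal basis $e_1,\dots,e_m,f_1,\dots,f_{n^3}$. An observation is
$$
x=\sqrt{\frac{2\log m}{r_1}}\;e_I+\sqrt{\frac{2\log m}{r_2}}\;f_K ,
$$
where $K$ is uniform and independent of the cluster $I$. The cluster is uniform on the first half of $\{1,\dots,m\}$ under $\rho_0$, and on the second half under $\rho_1$.

With probability tending to one, all $2n$ values of $K$ are distinct. By Chernoff's inequality and a union bound, we may also assume that all cluster counts are $1+o(1)$ times their means. The non-zero means are $2m$ before swapping and $m$ afterwards. We work on this event.

If $r<r_2$, apply (b) within each cluster. Each of the four smoothed empirical measures is then within $o(1)$ of a product measure: the channel law of its population in the $e$-coordinates, and pure noise in the $f$-coordinates. The swapped datasets share the population $\bar\rho$, so their distance tends to zero. If also $r<r_1$, then (b) applies to the $e$-coordinates, and the distance between the original datasets tends to zero too.

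If $r>r_1$, then (a) recovers the cluster of a noisy observation. The distance between the original smoothed datasets therefore tends to one. If $r>r_2$, a second use of (a), among the at most $3m$ observations in that cluster, recovers the observation itself. The distance between the swapped datasets then also tends to one.

The Jensen–Shannon divergence tends to $0$ or $\log2$ when total variation tends to $0$ or $1$. So the sub-probability measures $dT_r/(2n\log2)$ and $dT'_r/(2n\log2)$ put mass $1-o(1)$ on any given neighbourhood of $r_1$ and $r_2$, respectively. Integrating the bounded function $w$ finishes the proof. ∎

**Theorem 5 (Finite-sample path invariance).** *For a weighting $w$, the following are equivalent:*

**(i)** *$w$ is non-increasing;*

**(ii)** *for all $d\ge1$, $n\ge2$ and all populations, $S_w\ge0$, with equality if and only if $\mathcal H_0$ holds;*

**(iii)** *for all $d\ge1$ and $n\ge2$, the expected training loss $\Lambda_w$ is strictly concave;*

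**(iv)** *for all $d\ge1$ and $n\ge2$, $\Lambda_w$ is concave.*

*Proof.* We prove the implications in a cycle. Under (i), $w(r)=\nu((r,\infty))$ for a finite non-zero measure $\nu$ on $(0,\infty)$. Tonelli's theorem gives $L_w=\int L_r\,\nu(dr)$, and hence
$$
T_w=\int T_r\,\nu(dr),\qquad S_w=\int S_r\,\nu(dr). \tag{5}
$$
Lemma 2 now gives (ii). By (3), statement (ii) is strict midpoint concavity. This implies (iii), because $\Lambda_w$ is a polynomial along each segment of probability measures. Clearly (iii) implies (iv).

If (i) fails, then $w(r_1)<w(r_2)$ for some $r_1<r_2$. A right-continuous function has at most countably many discontinuities, so we may move both levels slightly to the right and take them to be continuity points. Lemma 4 gives $S_w/(2n\log2)\to w(r_1)-w(r_2)<0$, contradicting (iv). ∎

All four weightings in [1] are truncated near the bottleneck, so none is non-increasing. For training losses, the path may be cut at the data end but must extend all the way to the bottleneck.

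From now on, $w$ is non-increasing and normalised so that $\nu$ in (5) is a probability measure.

### 3.4 Permutation Calibration

Draw $R\ge1/\kappa-1$ independent swap patterns, with statistics $T_w^{(1)},\dots,T_w^{(R)}$. The *training-loss test* rejects when
$$
\widehat p=\frac{1+\#\{b:T_w^{(b)}\ge T_w\}}{R+1}\le\kappa .
$$
The pooled loss is the same for all patterns. The test therefore asks whether the two observed datasets are unusually easy to memorise, compared with their swapped versions.

The swaps form a finite group that preserves the law of the data under $\mathcal H_0$. For any such group, a $p$-value of this form satisfies $\mathbb P[\widehat p\le\kappa]\le\kappa$ [5]. For power, we need a variance bound.

**Lemma 6 (Variance).** *For all populations, $\operatorname{Var}T_w\le16n$ and $\operatorname{Var}T'_w\le16n$.*

*Proof.* We bound the effect of deleting one pair of observations. By (5) and Minkowski's inequality, it suffices to treat $w=w_r$. Write $T_r=2n\log2-G$, where
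$$
G=\int g(\Sigma_0,\Sigma_1)\,dy,\qquad g(a,b)=a\log(1+b/a)+b\log(1+a/b).
$$
We have $0\le\partial_ag=\log(1+b/a)\le\sqrt{b/a}$. Hence, for $0\le p<a$,
$$
0\le g(a,b)-g(a-p,b)\le2\sqrt b\,\big(\sqrt a-\sqrt{a-p}\big)\le2p\sqrt{b/a},
$$
and symmetrically in the second argument. Let $G_{-i}$ be $G$ with the $i$th pair deleted. Deleting its two members in turn gives
$$
0\le G-G_{-i}\le2\sum_{\ell}\int\varphi_{x_\ell^{(i)}}\sqrt{\Sigma_{1-\ell}/\Sigma_\ell}\;dy .
$$
By Jensen's inequality,
$$
\sum_i(G-G_{-i})^2\le8\sum_\ell\sum_i\int\varphi_{x_\ell^{(i)}}\frac{\Sigma_{1-\ell}}{\Sigma_\ell}\,dy=8\sum_\ell\int\Sigma_{1-\ell}\,dy=16n .
$$
The pairs are independent both before and after swapping. The Efron–Stein inequality, in the form $\operatorname{Var}G\le\sum_i\mathbb E(G-G_{-i})^2$ [6, Theorem 3.1], gives both claims. ∎

### 3.5 Power

A function $h\ge0$ is a *$(k,\theta)$-envelope* at level $r$ if
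$$
\int h\,dy\le k,\qquad\iint(\varphi^r_x-h)_+\,dy\,\bar\rho(dx)\le\theta .
$$
The number $k$ acts as an effective alphabet size. For example, populations on $k$ points have the $(k,0)$-envelope $\max_x\varphi_x$.

**Lemma 7 (Size of the signal).** *Let $\xi\in(0,1)$. If there is a $(k,\theta)$-envelope at level $r$ and $\mathrm{TV}(\zeta_r^0,\zeta_r^1)\ge\theta+2\xi$, then*
$$
S_r\ge\frac{\xi^3n^2}{2(n+k)} .
$$

*Proof.* We recover approximate channel densities from (4). Let $H=n\bar\zeta_r+h/\xi$. By Jensen's inequality, $\bar B^{n-2}\ge e^{-uH}$. Frullani's integral gives
$$
q_\ell:=H\int_0^\infty e^{-uH}\,\frac{1-B_\ell}u\,du=\int H\log\Big(1+\frac{\varphi_x}H\Big)\rho_\ell(dx).
$$
Applying the Cauchy–Schwarz inequality to (4), first in $u$ and then in $y$, yields
$$
S_r\ge\frac{n(n-1)}4\int\frac{(q_0-q_1)^2}H\,dy\ge\frac{n^2}8\cdot\frac{\|q_0-q_1\|_1^2}{n+k/\xi}.
$$
Since $a/(H+a)\le\xi$ for $0\le a\le h$,
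$$
0\le\varphi_x-H\log\Big(1+\frac{\varphi_x}H\Big)=\int_0^{\varphi_x}\frac a{H+a}\,da\le\xi\varphi_x+(\varphi_x-h)_+ .
$$
Therefore $\sum_\ell\|\zeta_r^\ell-q_\ell\|_1\le2\xi+2\theta$, and so $\|q_0-q_1\|_1\ge2\xi$. Finally, $n+k/\xi\le(n+k)/\xi$. ∎

Let $v_w(r,\xi)=\nu\big([r,(1+\xi/\sqrt d)r]\big)$ measure how much the weighting drops at level $r$. It equals one for $w=w_r$.

**Proposition 8 (Power).** *Let $\xi\in(0,1)$ and $v=v_w(r,\xi)>0$. If there is a $(k,\theta)$-envelope at level $r$ and $\mathrm{TV}(\zeta_r^0,\zeta_r^1)\ge\theta+3\xi$, then*
$$
\mathbb P[\widehat p>\kappa]\le\frac{512\,(n+k)^2}{\kappa\,v^2\,\xi^6\,n^3}.
$$

*Proof.* Levels just above $r$ supply the signal, and Lemma 2 prevents the other levels from cancelling it.

Let $r'=cr$ with $1\le c\le1+\xi/\sqrt d$. After rescaling the outputs, the two channels are $\mathcal N(x,\mathbb I_d/r)$ and $\mathcal N(x,\mathbb I_d/r')$. Their relative entropy is $\frac d2(c-1-\log c)\le\xi^2/4$, so their total variation distance is at most $\xi$. A rescaling of $h$ is thus a $(k,\theta+\xi)$-envelope at level $r'$. By data processing, the separation at $r'$ is at least that at $r$. Lemma 7, Lemma 2 and (5) give
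$$
S_w\ge\frac{v\,\xi^3n^2}{2(n+k)} .
$$

By Lemma 6 and Chebyshev's inequality, $\mathbb P[T'_w\ge T_w]\le64n/S_w^2$. If the test does not reject, at least $\lfloor\kappa(R+1)\rfloor\ge\kappa R/2$ of the swapped statistics are at least $T_w$. By Markov's inequality, this has probability at most $128n/(\kappa S_w^2)$. ∎

### 3.6 Monte Carlo Approximation over the Path

One noise draw per observation suffices. Let $F_r=J(\Sigma_0,\Sigma_1)/(\Sigma_0+\Sigma_1)\in[0,\log2]$. By (2) and (5),
$$
T_w=\sum_{\omega\in\mathcal D_0\cup\mathcal D_1}\mathbb E_{r\sim\nu,\,z}\,F_r(\sqrt r\,\omega+z).
$$
Attach an independent pair $(r,z)$ to each observation, keep it attached under swaps, and drop the expectation. The level is preserved, because the augmented observations are i.i.d. under $\mathcal H_0$. The means are unchanged, and each variance grows by at most $2n(\log2)^2/4\le n/4$. Proposition 8 therefore holds with $520$ in place of $512$. The whole test takes $O(n^2(d+R))$ operations.

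## 4 Optimality on Every Support

### 4.1 The Sample Complexity of Testing

Let $A\subset\mathbb R^d$ be a non-empty bounded Borel set, and consider populations on $A$. Let $n^*(A,r,\epsilon)$ be the least $n\ge1$ for which some level-$\kappa$ test has power $1-\delta$ whenever $\mathrm{TV}(\zeta_r^0,\zeta_r^1)\ge\epsilon$. That test may depend on $A$, $r$ and $\epsilon$. Let $n_w(A,r,\epsilon)$ be the least sample size from which the training-loss test has this power.

A *code* of size $M$ consists of points $x_1,\dots,x_M\in A$, not necessarily distinct, and disjoint Borel sets $V_i$ with $\int_{V_i}\varphi_{x_i}^r\ge\epsilon$. Let $M_r(A,\epsilon)$ be the largest size of a code. This is Shannon's maximal code size at error probability $1-\epsilon$.

**Theorem 9 (Optimality).** *Let $0<\xi<\min(\epsilon,1-\epsilon)$. There are $c,C>0$, depending only on $\xi,\kappa,\delta$, such that for all $d$, $A$ and $r$,*
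$$
c\,M_r(A,\epsilon+\xi)^{2/3}\ \le\ n^*(A,r,\epsilon)\ \le\ n_{w_r}(A,r,\epsilon)\ \le\ C\,M_r(A,\epsilon-\xi)^{2/3}.
$$
*For any non-increasing weighting with $v=v_w(r,\xi/4)>0$,*
$$
n_w(A,r,\epsilon)\le C\big(M_r(A,\epsilon-\xi)/v\big)^{2/3}+Cv^{-2}.
$$

In particular, $n_{w_r}(A,r,\epsilon+2\xi)\le(C/c)\,n^*(A,r,\epsilon)$ when $\epsilon+3\xi<1$. Up to this slack in separation, knowing the support saves only a constant factor.

*Proof.* For the upper bounds we build an envelope greedily. For the lower bound we place a hard discrete problem on a code.

*Upper bounds.* Put $\theta=\epsilon-3\xi/4$ and $M=M_r(A,\epsilon-\xi)$. Start with $h=0$. While some $x\in A$ has $\int(\varphi_x-h)_+>\theta$, replace $h$ by $\max(h,\varphi_x)$.

After $N$ steps, partition $\mathbb R^d$ into sets $V_i$ on which the $i$th chosen density is largest. At most $M$ of the integrals $\int_{V_i}\varphi_{x_i}$ reach $\epsilon-\xi$, so
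$$
\theta N\le\int h=\sum_{i\le N}\int_{V_i}\varphi_{x_i}\le M+(\epsilon-\xi)N .
$$
The procedure therefore stops with $N\le4M/\xi$. Its output is a $(4M/\xi,\theta)$-envelope for all populations on $A$. Proposition 8, with $\xi/4$ in place of $\xi$, gives both upper bounds.

*Lower bound.* Take a code $(x_i,V_i)$ of size $M=M_r(A,\epsilon+\xi)$. Let $n=\lfloor c_0M^{2/3}\rfloor$, with $c_0$ chosen below. It suffices to rule out a test with $n$ observations when $M$ exceeds a constant depending on $\xi,\kappa,\delta$. Smaller $M$ are covered by decreasing $c$. All $o(1)$ terms refer to $M\to\infty$ and are uniform over codes.

Independently declare each index *heavy* with probability $\pi=\xi n/(4M)$, and *light* otherwise. Set $s_i=0$ for heavy indices, and let $s_i$ be an independent uniform sign for light ones. Define measures $\mu_\ell=\sum_i\mu_{\ell i}\delta_{x_i}$ as follows.

- A heavy index has $\mu_{0i}=\mu_{1i}=1/n$ in both constructions.
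- A light index has $\mu_{0i}=\mu_{1i}=1/M$ in the null construction.
- A light index has $\mu_{\ell i}=(1+(-1)^\ell s_i)/M$ in the alternative construction.

By Chebyshev's inequality, all total masses are $1+\xi/4+o(1)$ with probability $1-o(1)$. Normalise the measures to obtain $\rho_0$ and $\rho_1$.

To check separation, let $f=\sum_js_j\mathbf 1_{V_j}$ and $W_{ij}=\int_{V_j}\varphi_{x_i}$. In the alternative construction,
$$
\frac12\sum_i(\mu_{0i}-\mu_{1i})\int f\varphi_{x_i}=\frac1M\sum_{i,j}s_is_jW_{ij}.
$$
This has mean at least $(1-\pi)(\epsilon+\xi)$. Its variance is at most $3/M$, because $\sum_jW_{ij}\le1$. Since $|f|\le1$, with probability $1-o(1)$,
$$
\mathrm{TV}(\zeta_r^0,\zeta_r^1)\ge\frac{\epsilon+\xi}{1+\xi/4}-o(1)>\epsilon .
$$

Now observe independent counts $N_{\ell i}\sim\mathrm{Poi}(2n\mu_{\ell i})$. With probability $1-o(1)$, each population supplies at least $n$ points. The first $n$ in a random order form an i.i.d. sample from $\rho_\ell$. A successful test would therefore force the laws of the counts in the two constructions to have total variation distance at least $1-\kappa-\delta-o(1)$.

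In each construction the pairs $(N_{0i},N_{1i})$ are i.i.d. Call their laws $P$ under the null and $P'$ under the alternative, and put $a=2n/M$. Both laws contain the heavy component $\pi\,\mathrm{Poi}(2)^{\otimes2}$. Their light components, of weight $1-\pi$, are
$$
\mathrm{Poi}(a)^{\otimes2}\qquad\text{and}\qquad\tfrac12\,\mathrm{Poi}(2a)\otimes\delta_0+\tfrac12\,\delta_0\otimes\mathrm{Poi}(2a).
$$
These agree at $(j,j')$ when $j+j'\le1$, and both are at most $(2a)^{j+j'}/(j!\,j'!)$. Also $P(j,j')\ge\pi e^{-4}2^{j+j'}/(j!\,j'!)$. For $a\le\frac12$, it follows that
$$
\chi^2(P'\|P)\le\frac{e^4}\pi\sum_{j+j'\ge2}\frac{(2a^2)^{j+j'}}{j!\,j'!}=\frac{e^4}{\pi}\big(e^{4a^2}-1-4a^2\big)\le\frac{16e^4a^4}\pi .
$$
The relative entropy between the full laws is at most
$$
M\chi^2(P'\|P)\le\frac{1024e^4n^3}{\xi M^2}\le\frac{1024e^4c_0^3}{\xi}.
$$
For small $c_0$, Pinsker's inequality bounds their distance by $(1-\kappa-\delta)/2$, a contradiction. ∎

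**Corollary 10 (High dimension).** *Let $A=\{x:|x|^2\le d\}$, and fix $r>0$ and $\epsilon\in(0,1)$. Let $Q$ be the standard Gaussian tail function and $V=r(r+2)/(2(r+1)^2)$. As $d\to\infty$,*
$$
\log n^*(A,r,\epsilon)=\frac d3\log(1+r)+\frac23\sqrt{dV}\,Q^{-1}(\epsilon)+o(\sqrt d).
$$
*The same expansion holds for $\log n_w(A,r,\epsilon)$ if $w=w_r$, or if $w$ is a fixed non-increasing weighting with $w'(r)<0$.*

*Proof.* We insert the known code size of the power-constrained Gaussian channel. By [7, Theorem 54], for every fixed $\epsilon'\in(0,1)$,
$$
\log M_r(A,\epsilon')=\frac d2\log(1+r)+\sqrt{dV}\,Q^{-1}(\epsilon')+O(\log d).
$$
If $w'(r)<0$, then $v_w(r,\xi/4)$ is of order $d^{-1/2}$. Apply Theorem 9, let $d\to\infty$, and then let $\xi\downarrow0$. ∎

A single statistic, such as the one with $w(r)=e^{-r}$, thus attains both terms of the expansion at every fixed noise level. No level has to be selected.

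### 4.2 The Sample Complexity of Learning the Fields

The consistency result of [1] assumes that the integrated errors of the fitted fields vanish. At the sample sizes above, no learner can guarantee this on supports with large codes.

**Proposition 11 (Learning).** *Let $M=M_r(A,\epsilon)\ge2n$. For every estimator $\widehat\eta$ based on $n$ observations, some population on $A$, with denoisers $\eta_t$ and channel densities $\zeta_t$, satisfies*
$$
\mathbb E\,\frac12\int_0^r\|\widehat\eta_t-\eta_t\|^2_{L^2(\zeta_t)}\,dt\ \ge\ \frac\epsilon2\log\frac M{2n}-\log2 .
$$

*Proof.* We bound the average error over random subcodes. Fix a code of size $M$. Draw $\mathcal I=(I_1,\dots,I_{2n})$ i.i.d. uniformly from $\{1,\dots,M\}$, and let $\rho=(2n)^{-1}\sum_j\delta_{x_{I_j}}$. Generate the training sample by drawing $n$ positions $j$ uniformly with replacement. Let $\mathcal G$ contain these positions, their indices $I_j$, and the randomness of the estimator.

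Let $x\sim\rho$ be a fresh observation and $y=\sqrt r\,x+z$. By orthogonality, the average error is $\mathbb E\,\mathcal E_r(\widehat\eta,x)-\mathbb E\,\mathcal E_r(\eta,x)$. By the I-MMSE identity, applied conditionally, and the chain rule, this is at least
$$
I(x;y\mid\mathcal G)-I(x;y\mid\mathcal G,\mathcal I)=I(\mathcal I;y\mid\mathcal G).
$$

Consider the event that $y\in V_{I_j}$ for some unsampled position $j$. It has probability at least $\epsilon/2$. If $\mathcal I$ and $y$ were conditionally independent given $\mathcal G$, it would have probability at most $2n/M$, because the sets $V_i$ are disjoint. The claim follows from data processing and the bound $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\ge p\log(1/q)-\log2$. ∎

On the ball, bounded error therefore requires $n\ge(1+r)^{d/2-o(d)}$. At the sample size of Corollary 10, every learner has worst-case error at least a constant times $d$. This remains true after a sufficiently small truncation at the bottleneck. Dropping the levels below $r_0$ lowers the bound by at most $r_0d/2$, since the estimator could output zero there.

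## 5 Related Work

**Tests from generative paths:** The path, the held-out contrast and the Jeffreys weighting are due to English et al. [1]. The closest test to ours is that of English, Fukumizu and Suzuki [2], who permute a plug-in Jensen–Shannon divergence between mirrored marginals of a direct interpolant. Their test also needs no split, and they also express its statistic as a path integral. With a specially designed noise, they obtain the minimax rate in fixed dimension for bounded densities whose difference has Sobolev smoothness above $3d/4$. The saturation at low noise used in Proposition 3 and the Markov step in Proposition 8 both have counterparts in their paper. Our guarantees concern a different separation, and hold on arbitrary supports with dimension-free constants.

**Weightings and memorisation:** Kingma and Gao [8] showed that a monotonically weighted diffusion objective is an evidence lower bound under noise augmentation. The decomposition (5) is theirs. To our knowledge, the equivalence between monotonicity and finite-sample concavity is new. The quantity $\Lambda_r/n$ is the InfoNCE bound with a known channel [9], so Lemma 2 also shows that this bound is strictly concave in the input law for every batch size $n\ge2$. Laplace representations of the logarithm are an established tool for empirical entropies [10], and the Hilbertian structure of the Jensen–Shannon divergence is classical [11]. Lemma 4 is a two-level version of the sharp decoding transitions found in empirical diffusion models [12] and used in query lower bounds [13].

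**Closeness testing and coding:** On an alphabet of size $k$, closeness testing at constant separation takes order $k^{2/3}$ observations [14, 15]. Our heavy and light construction follows that literature, particularly [16]. Minimax tests over discrete and smooth classes include those of [17, 18]. Theorem 9 identifies the code size as the alphabet size of an arbitrary support. Its greedy step follows Feinstein [19]. Capacity is known to govern the approximation of channel outputs [20], and codes have been used to prove lower bounds for entropy estimation under Gaussian smoothing [21]. Proposition 11 is in that tradition.

## 6 Discussion and Limitations

For population denoisers, any noise level and any positive weighting characterise the null. For memorising denoisers, this survives in the training loss, and only under non-increasing weightings. The evidence that survives is enough for an optimal test.

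**Trained networks:** The power results concern exact minimisers, which are available in closed form. Calibration remains valid for a neural network retrained on every swap pattern, but we prove nothing about its power. Inductive bias may help considerably on structured alternatives.

**Signs and power:** Proposition 1 and Theorem 5 concern expected contrasts. They do not show that the two-sided test of [1] is powerless, or that our test has power above $\kappa$ against every alternative. The necessity of monotonicity uses growing $n$ and $d$. For fixed values, other weightings may also qualify.

**Small separations:** The constants in Theorem 9 depend on the slack $\xi$. We do not claim the optimal dependence on $\epsilon$ as $\epsilon\to0$, and we report no experiments.
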